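# Exponential-Family Tensor Completion via Dual Total-Variation Regularization: A Corrected Upper Bound with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Chen, Zhao, Li and Cichocki recently stated two error bounds for tensor completion with a nonconvex dual total-variation (TV) penalty. We show that both bounds are false in the stated generality, and we give a short proof of a corrected theorem. For $n$ samples of a nonzero tensor with $N$ entries, under the discrete Fourier or cosine transform, both bounds hold after multiplication by $(1+\theta)^2$, where $\theta$ is an explicit multiple of $n/N$. The second bound holds in this form for every admissible transform. In particular, the announced rates are valid throughout the completion regime $n\le N$, with a constant depending only on the noise model and the sampling imbalance. The proof compares the estimator with a constant tensor, one fiber at a time. It needs no matrix concentration, empirical-process theory or analysis of singular-value penalties.

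*Keywords.* Tensor completion, Total variation, Exponential-family noise, Elementary proof, Counterexample.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $m,\ M,\ \bar n$ | $\min\{n_1,n_2\}$, $\max\{n_1,n_2\}$, $\max\{n_1,n_2,n_3\}$ |
| $N,\ K$ | $n_1n_2n_3$, $N/M=mn_3$ |
| $P,\ L$ | $n_1n_2+n_2n_3+n_1n_3$, $\log(2N)$ |
| $D_k,\ D_k^\dagger$ | The $(n_k-1)\times n_k$ difference matrix and its Moore–Penrose inverse |
| $\nabla_k\mathcal X$ | The gradient tensor $\mathcal X\times_kD_k$ |
| $\mathcal E_o$ | The tensor with entry $1$ at index $o$ and $0$ elsewhere |
| $s$ | $\max_k\Vert\nabla_k\mathcal X^*\Vert_{\ell_0}$ |
| $x\lesssim y$ | $x\le Cy$ for an absolute constant $C$ |

## I. Introduction

Videos and multispectral images are naturally stored as tensors, and often only noisy values of a few entries are available. Cao et al. [1] recover such tensors by penalizing both the entries and the singular values of the gradient tensors. This paper revisits their main recovery guarantee, [1, Theorem 1].

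### A. Notation and Problem Setup

The unknown tensor $\mathcal X^*$ lies in
$$\mathbb B(\alpha)=\{\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}:\|\mathcal X\|_\infty\le\alpha\},$$
where all $n_k\ge2$. A *mode-$k$ fiber* is a set of indices obtained by varying coordinate $k$ and fixing the other two. The error of an estimator $\hat{\mathcal X}$ is
$$\mathrm{MSE}=\|\hat{\mathcal X}-\mathcal X^*\|_F^2/N .$$

### B. Motivation and Contribution

The only earlier proof we know of is the one in [1], which has fourteen lemmas. It compares $\hat{\mathcal X}$ with $\mathcal X^*$, and so has to control a difference of two nonconvex spectral penalties. We compare $\hat{\mathcal X}$ with a constant tensor, at which both penalties vanish. This gives the following results.

- We prove the two bounds of [1] with a correction factor $(1+\theta)^2$ (Theorem 1). Three hypotheses of [1] are no longer needed. Remark 2 lists the restrictions that remain.
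- We show that the uncorrected statement is false (Theorem 2), so it cannot be proved literally as printed. One counterexample has uniform sampling and $n>N$. The other has unbalanced sampling and $n<N$.

Section II discusses earlier work, Section III fixes definitions, and Section IV states the results. All proofs are in the appendices, and none uses a result of [1].

## II. Related Works

### A. Low-Rank Completion

Klopp [2] analyzed nuclear-norm matrix completion under general sampling, and Lafond [3] treated exponential-family noise. Assumptions H1–H4 below and the proof scheme of [1] descend from these papers. Zhao, Wang and Lou [4] obtained error bounds for matrix completion with the transformed $L_1$ penalty.

### B. Total-Variation Estimation

Hütter and Rigollet [5] proved an oracle inequality for TV denoising in which the comparison point is arbitrary. Our constant comparison point is an instance of that idea. Sadhanala et al. [6] studied exponential-family noise on lattices, and Cai, Choi and Wei [7] analyzed TV completion through covering numbers.

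We borrow three further ideas. Padilla et al. [8] reduce TV estimation on graphs to one-dimensional chains. Zhang and Chatterjee [9] analyze the fused lasso through interval sums of the noise. Our Lemma 1 is a canonical-path argument of the kind used by Diaconis and Stroock [10].

## III. Preliminaries

**Definition 1 (transform).** Fix a square matrix $U$ with $U^HU=\ell I$. Put $\mathcal X_{\mathcal L}=\mathcal X\times_3U$, with frontal slices $\mathcal X_{\mathcal L}^{(j)}$, and set
$$\|\mathcal X\|_{\mathcal L}=\max_j\|\mathcal X_{\mathcal L}^{(j)}\|,\qquad \tilde r=\sum_j\operatorname{rank}\big((\mathcal X^*)_{\mathcal L}^{(j)}\big).$$

Mode-3 gradients have only $n_3-1$ slices, and [1] leaves their transform unspecified. We allow any matrix $U'$ with $n_3-1$ columns, at most $n_3$ rows and $U'^HU'=\ell I$. This covers padding with a zero slice, as well as the discrete Fourier or cosine transform (DFT, DCT) of the shorter length.

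**Definition 2 (dual-TV penalty [1]).** Let $\phi_a(x)=(1+a)x/(a+x)$ for $0<a\le\infty$, where expressions at $a=\infty$ are read as limits. With $\sigma_i(\cdot)$ denoting singular values, define
$$R(\mathcal X)=\frac{\lambda_g}{3}\sum_{k=1}^3\sum_{i,j}\phi_a\Big(\sigma_i\big((\nabla_k\mathcal X)_{\mathcal L}^{(j)}\big)\Big)+\frac{\lambda_h}{3}\sum_{k=1}^3\sum_o\phi_a\big(|(\nabla_k\mathcal X)_o|\big).$$

Our theorems and proofs remain valid if the factors $1/3$ are omitted, as in the appendix of [1], or if the first term is divided by $\ell$.

## IV. Recovery Guarantees under Exponential-Family Noise

### A. Observation Model and Estimator

We observe i.i.d. pairs $(w_t,Y_t)$, $t=1,\dots,n$. The index $w_t$ has law $\Pi$. Given $w_t$, the value $Y_t$ has density $h(y)\exp(xy-F(x))$ with $x=\mathcal X^*_{w_t}$. This density has mean $F'(x)$ and variance $F''(x)$. The estimator is any
$$\hat{\mathcal X}\in\arg\min_{\mathcal X\in\mathbb B(\alpha)}\Phi(\mathcal X)+R(\mathcal X),\qquad \Phi(\mathcal X)=\frac1n\sum_t\big(F(\mathcal X_{w_t})-Y_t\mathcal X_{w_t}\big).$$

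The assumptions are those of [1], with $\mu,\nu\ge1$.

- **H1.** $0<\underline\sigma^2\le F''\le\overline\sigma^2$ on $[-\alpha,\alpha]$.
- **H2.** Every index has $\Pi$-probability at least $1/(\mu N)$.
- **H3.** Every mode-1 or mode-2 fiber has $\Pi$-probability at most $\nu/K$.
- **H4.** $\mathbb E\exp(|Y-F'(x)|/\delta)\le e$ whenever $Y$ has parameter $x\in[-\alpha,\alpha]$.

### B. Upper Bound Analysis

We first record the claim made in [1]. Let $\xi_t$ be independent random signs and $\Sigma_\xi=n^{-1}\sum_t\xi_t\mathcal E_{w_t}$. Put
$$\Xi_\xi=\mathbb E\max_k\|\Sigma_\xi\times_k(D_k^\dagger)^T\|_{\mathcal L},\qquad \Lambda=\max_k\|\nabla\Phi(\mathcal X^*)\times_k(D_k^\dagger)^T\|_{\mathcal L},$$
$$\chi=\frac{a+\alpha\sqrt N}{1+a},\qquad \omega^2=\frac{\nu\log((n_1+n_2)n_3)}{nK}\max_k\|D_k^\dagger\|^2 .$$
Let $\rho$ be the largest Euclidean norm of a row of any $D_k^\dagger$. The hypotheses of [1, Theorem 1] are H1–H4 and
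$$n>\frac{K\rho^2\log((n_1+n_2)n_3)}{\nu\max_k\|D_k^\dagger\|^2}\max\Big\{\frac19,\ \frac{2\delta^2}{\overline\sigma^2}\log^2\frac{2\rho\delta\sqrt{\mu K}}{\underline\sigma}\Big\},\qquad \lambda_g\ge\frac23\chi\Lambda,\tag{1}$$
$$\lambda_h\ge C_h\Big(\frac{a+\alpha}{a+\alpha\sqrt N}+\frac{a+\alpha}{a}\Big)\lambda_g\sqrt{\frac{\tilde r}{\ell}},\qquad C_h\ge1.\tag{2}$$

The first claim is that $\mathrm{MSE}\lesssim B_1$ with high probability, where
$$B_1=\Xi_1\frac{\mu^2\tilde rs}{\ell}+\Xi_2\,\mu^2\lambda_h^2s^2+\Xi_3\frac{\mu^2PL}{n},$$
$$\begin{aligned}
\Xi_1&=\frac{\lambda_g^2}{\underline\sigma^4}\Big(\frac1\chi+\frac{1+a}a\Big)^2+\alpha^2\Big(\frac{2a+\alpha\sqrt N}{a}\Big)^2\Xi_\xi^2,\\
\Xi_2&=\frac1{\underline\sigma^4}\Big(\frac{1+a}a\Big)^2+\alpha^2\Big(\frac{a+\alpha\sqrt N}a\Big)^2\frac{\Xi_\xi^2}{\lambda_g^2},\\
\Xi_3&=\alpha^2+\frac{\delta^2}{\underline\sigma^4}+\alpha^2\delta^2\chi^2\frac{\Xi_\xi^2}{\lambda_g^2}.
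\end{aligned}$$

The second claim takes equality in (2), $a\gtrsim\alpha\sqrt N$, and
$$\lambda_g=\tfrac{2}{3}\,c_\alpha\overline\sigma\,\chi\sqrt{2\ell}\;\omega,\tag{3}$$
where $c_\alpha$ depends on $\delta$. It asserts that $\mathrm{MSE}\lesssim B_2$, where
$$B_2=\Big(\alpha^2+\frac{\alpha^2\delta^2}{c_\alpha^2\overline\sigma^2}+\frac{\delta^2}{\underline\sigma^4}\Big)\frac{\mu^2PL}n+\Big(\alpha^2+\frac{c_\alpha^2\overline\sigma^2}{\underline\sigma^4}\Big)\mu^2\tilde rs^2\omega^2 .$$

For $B_1$ we use one more condition. The DFT and the DCT satisfy it for tensors of every shape.

- **H5.** Either $n_3\le M$, or $U'$ has a constant row whose entries have modulus at least $\sqrt{\ell/n_3}$.

**Theorem 1.** *Assume H1–H4 and (2), with $\mathcal X^*\ne0$, $\lambda_g>0$, $0<a\le\infty$ and $n\ge1$. Put*
$$\theta=\frac{\nu(1+\alpha\overline\sigma)}{\sqrt{\tilde rL}}\cdot\frac nN .$$
*With probability at least $1-1/N$, every minimizer $\hat{\mathcal X}$ satisfies the following.*

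*(a) Under H5, $\mathrm{MSE}\lesssim(1+\theta)^2B_1$. If H5 fails, this holds with the additional factor $(n_3/M)^2$.*

*(b) If (3) holds for some $c_\alpha>0$, then $\mathrm{MSE}\lesssim(1+\theta)^2B_2$.*

*Proof.* See Appendix B. ∎

**Remark 1.** When $\theta\le1$, we obtain the printed bounds with absolute constants. This covers every $n\le N$ as soon as $\tilde rL\ge\nu^2(1+\alpha\overline\sigma)^2$. For any $n\le N$, the correction is bounded in terms of $\nu$ and $\alpha\overline\sigma$ alone. Neither condition in (1) is needed, and (b) does not restrict $a$.

**Remark 2.** Theorem 1 is weaker than the printed claim in three respects.

1. It contains the factor $(1+\theta)^2$. Theorem 2 shows that some dependence on $n$ and on $\nu$ is necessary. We do not claim that our factor, or its dependence on $\alpha\overline\sigma$, is optimal.
2. Part (a) loses a factor when H5 fails.
3. It excludes the zero tensor, for which (2) permits $\lambda_h=0$. The proof uses $\tilde r$ only as a number that is at least $1$, so it covers this tensor if $\tilde r$ is read as $1$.

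### C. Lower Bound Analysis for the Estimator

**Theorem 2.** *Fix $c_\alpha>0$ and $C_h\ge1$. Let $n_1=n_2=n_3=d\to\infty$, $F(x)=x^2/2$, $\alpha=\ell=1$, $a=\infty$ and $\mathcal X^*=\mathcal E_{(d,d,d)}$. For each $i\in\{1,2\}$, the parameters can be chosen as the claim $\mathrm{MSE}\lesssim B_i$ requires, so that the following hold with probability tending to one.*

*(a) For uniform sampling, the unitary DFT and $n=d^6$,*
$$B_i=O(d^{-4}\log d),\qquad \mathrm{MSE}\ge d^{-3}/2.$$

*(b) For a suitable unitary transform, a sampling law with $\mu=100$ and $\nu=d^2$, and $n=\lceil d^{9/4}\rceil<N$,*
$$B_i=O(d^{-1/4}\log d),\qquad \mathrm{MSE}\ge1/20.$$

*Proof.* See Appendix C. ∎

### D. Discussion of the Proof Techniques

The proof in [1] breaks down in its Lemma 11. There, with $\Delta=\hat{\mathcal X}-\mathcal X^*$ and $T_k=\operatorname{supp}\nabla_k\mathcal X^*$, the inequality
$$\|(\nabla_k\Delta)_{T_k}\|_F\lesssim\sqrt{|T_k|/N}\,\|\Delta\|_F$$
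is deduced from a statement about randomly placed supports. But $\Delta$ depends on $T_k$. If $\mathcal X^*$ is a corner spike and $\Delta=-\mathcal X^*$, the two sides are $1$ and $N^{-1/2}$.

Our argument replaces the tangent-space decompositions, matrix Bernstein inequalities, symmetrization, contraction and peeling of [1] by scalar Chernoff bounds and summation by parts. Of the spectral penalty it uses only that it is nonnegative and vanishes on constant tensors. Lemma 1 and (8) below explain why this suffices: for bounded $\theta$, the bounds in Theorem 1 are much smaller than the trivial bound $4\alpha^2$ only if $\mathcal X^*$ is constant outside a small fraction of its entries.

The range $n\ge16\mu NL$ can be treated directly. By Chernoff's bound, every entry is then sampled at least $n/(2\mu N)$ times with probability at least $1-1/N$. Let $\kappa$ be a Lipschitz constant of $R$ for the Frobenius norm. Comparison with $\mathcal X^*$ gives
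$$\frac{\underline\sigma^2}{4\mu N}\|\Delta\|_F\le\|\nabla\Phi(\mathcal X^*)\|_F+\kappa,\qquad\text{where }\ \mathbb E\|\nabla\Phi(\mathcal X^*)\|_F^2\le\frac{\overline\sigma^2}n.$$
Under (3) and equality in (2), $\kappa$ is proportional to $n^{-1/2}$. The error therefore still decays like $1/n$ in probability, with a constant that depends on the dimensions.

## V. Conclusion

The recovery bounds of [1] need a restriction that links the sample size, the tensor size and the sampling imbalance. With that correction they follow from an elementary comparison with a constant tensor. Since this comparison makes no use of low rank, explaining the observed benefit of the spectral penalty will require a different bound.

## Appendix A. Auxiliary Lemmas

Fix $k_0\in\{1,2\}$ with $n_{k_0}=M$, and call the mode-$k_0$ fibers *lines*. There are $K$ lines. By H2 and H3, each has probability between $1/(\mu K)$ and $\nu/K$. Write $n(I)=\#\{t:w_t\in I\}$ and
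$$\varepsilon_t=Y_t-F'(\mathcal X^*_{w_t}),\qquad p=3\nu s\bar n/N.$$

**Lemma 1.** *There is $c\in[-\alpha,\alpha]$ such that $S=\{o:\mathcal X_o^*\ne c\}$ satisfies $\Pi(S)\le p$ and $|S|/N\le\mu p$.*

*Proof.* Draw $w\sim\Pi$ and an independent uniform index $w'$. Move from $w$ to $w'$ by replacing one coordinate at a time, starting with coordinate $k_0$.

By H3, $w$ lies on a given line with probability at most $\nu n_{k_0}/N$. After the first step, each index therefore has probability at most $\nu/N$, and the later steps preserve this bound. Hence the mode-$k$ step takes place in a given fiber with probability at most $\nu n_k/N$.

The tensor $\mathcal X^*$ is nonconstant on at most $s$ fibers of each mode. Thus $\mathbb P(\mathcal X_w^*\ne\mathcal X_{w'}^*)\le p$. The same bound holds for some fixed value of $w'$, and we take $c=\mathcal X^*_{w'}$. The bound on $|S|$ follows from H2. ∎

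**Lemma 2.** *Let $n\ge16\mu KL$. With probability at least $1-1/N$, for every line $f$ and every interval $I\subseteq f$,*
$$\frac n{2\mu K}\le n(f)\le\frac{2\nu n}K,\qquad n(S)\le2np,\qquad\Big|\sum_{t:w_t\in I}\varepsilon_t\Big|\le5\delta\sqrt{n(f)L}.$$

*Proof.* For a binomial variable $Z$, Chernoff's bounds [11] state that $\mathbb P(Z\le b/2)\le e^{-b/8}$ if $\mathbb EZ\ge b$, and $\mathbb P(Z\ge2b)\le e^{-b/3}$ if $\mathbb EZ\le b$. If $s=0$, then $S$ is empty. Otherwise $np\ge n/K\ge16L$. So the bounds on the counts fail with probability at most $(2K+1)e^{-2L}\le1/(2N)$.

Condition on indices $w_1,\dots,w_n$ satisfying these bounds, so that $n(f)\ge L$. For $|y|\le1$, the exponential series and H4 give
$$\mathbb Ee^{y\varepsilon_t/\delta}\le1+y^2\big(\mathbb Ee^{|\varepsilon_t|/\delta}-1\big)\le e^{2y^2}.$$
Apply Markov's inequality with $y=\pm\sqrt{L/n(f)}$. The last assertion then fails for a given interval with probability at most $2e^{2L-5L}=1/(4N^3)$. There are at most $N^2$ intervals. ∎

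The next lemma serves only to express our estimate in the notation of [1].

**Lemma 3.** *We have $\|D_k^\dagger\|\ge n_k/5$ and $\mu^2\Xi_\xi^2/\ell\gtrsim M^2/(nP)$. Under H5, $M$ may be replaced by $\bar n$.*

*Proof.* The vector $g=D_k^\dagger\mathbf 1$ has entries $g_i=i-(n_k+1)/2$. Hence $\|g\|_1=\lfloor n_k^2/4\rfloor\ge n_k^2/5$, and $\|D_k^\dagger\|\ge\|g\|_1/n_k\ge n_k/5$.

Let $\mathcal W=\Sigma_\xi\times_k(D_k^\dagger)^T$. Summing $\mathcal W$ along mode $k$ gives the matrix
$$A=\frac1n\sum_t\xi_tg_{i_t}E_t,$$
where $i_t$ is the $k$-th coordinate of $w_t$ and $E_t$ is a matrix unit. For $k=1$,
$$\ell\|A\|_F^2=\sum_j\|\mathbf 1^T\mathcal W_{\mathcal L}^{(j)}\|_2^2\le n_1n_3\|\mathcal W\|_{\mathcal L}^2,$$
and $k=2$ is symmetric. For $k=3$, a constant row as in H5 gives $\|\mathcal W\|_{\mathcal L}^2\ge\ell\|A\|^2/n_3\ge\ell\|A\|_F^2/(mn_3)$. In each case $\|\mathcal W\|_{\mathcal L}\ge\sqrt{\ell/P}\,\|A\|_F$.

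We finish with the classical fourth-moment proof of Khintchine's inequality. Expanding the square gives $\mathbb E_\xi\|A\|_F^4\le3(\mathbb E_\xi\|A\|_F^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,
$$\mathbb E_\xi\|A\|_F\ge\frac1{\sqrt3\,n}\Big(\sum_tg_{i_t}^2\Big)^{1/2}\ge\frac1{\sqrt3\,n^{3/2}}\sum_t|g_{i_t}|.$$
By H2, $\mathbb E|g_{i_t}|\ge n_k/(5\mu)$. Hence $\mu\,\Xi_\xi\gtrsim n_k\sqrt{\ell/(nP)}$ for each mode $k$ considered. ∎

## Appendix B. Proof of Theorem 1

**Proposition 1.** *Let $\tau>0$. Let $R$ be any penalty that vanishes on constant tensors and satisfies $R(\mathcal X)\ge\tau\|\nabla_{k_0}\mathcal X\|_{\ell_1}$ on $\mathbb B(\alpha)$. Assume H1–H4 and*
$$n\ge16\mu KL,\qquad nK\tau^2\ge200\,\nu\delta^2L.\tag{4}$$
*On the event of Lemma 2, every minimizer of $\Phi+R$ over $\mathbb B(\alpha)$ satisfies*
$$\mathrm{MSE}\le8\alpha^2\mu p+16\Big(\frac\mu{\underline\sigma^2}+\frac\alpha{K\tau}\Big)E,\qquad E:=16\alpha^2\overline\sigma\delta p+\frac{25\delta^2KL}{\underline\sigma^2n}.\tag{5}$$

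*Proof.* Take $c$ and $S$ from Lemma 1, and put $\mathcal V=\hat{\mathcal X}-c$, so that $\|\mathcal V\|_\infty\le2\alpha$. Since $F''$ is a variance, H4 gives $F''\le4\delta^2$. Together with H1, this gives $F''\le2\overline\sigma\delta$. Strong convexity now yields
$$\begin{aligned}
F(\hat{\mathcal X}_{w_t})-F(c)-Y_t\mathcal V_{w_t}&\ge\frac{\underline\sigma^2}2\mathcal V_{w_t}^2+(F'(c)-Y_t)\mathcal V_{w_t}\\
&\ge\frac{\underline\sigma^2}2\mathcal V_{w_t}^2-\varepsilon_t\mathcal V_{w_t}-8\alpha^2\overline\sigma\delta\,\mathbf 1\{w_t\in S\}.
\end{aligned}$$

For each line $f$, let $b_f=\min_{o\in f}|\mathcal V_o|$, and let $T_f$ be the total variation of $\mathcal V$ along $f$. The objective at $\hat{\mathcal X}$ is at most its value at the constant tensor $c$. Summing the last display over $t$ therefore gives
$$\sum_f\Big(\frac{\underline\sigma^2}2n(f)b_f^2+n\tau T_f\Big)\le\sum_t\varepsilon_t\mathcal V_{w_t}+16\alpha^2\overline\sigma\delta\,np.\tag{6}$$

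On each line, telescope $\mathcal V$ outward from an entry of modulus $b_f$. This writes $\mathcal V|_f$ as a linear combination of indicators of intervals, with absolute coefficients summing to $b_f+T_f$. By Lemma 2,
$$\sum_{t:w_t\in f}\varepsilon_t\mathcal V_{w_t}\le5\delta\sqrt{n(f)L}\,(b_f+T_f)\le\frac{\underline\sigma^2}4n(f)b_f^2+\frac{25\delta^2L}{\underline\sigma^2}+\frac{n\tau}2T_f .$$
The second step uses the arithmetic–geometric mean inequality for the $b_f$ term, and $n(f)\le2\nu n/K$ with (4) for the $T_f$ term. Substitute this into (6), divide by $n$, and use $n(f)\ge n/(2\mu K)$:
$$\frac{\underline\sigma^2}{8\mu K}\sum_fb_f^2+\frac\tau2\sum_fT_f\le E.$$

For $o\in f$ we have $|\mathcal V_o|-b_f\le T_f$ and $|\mathcal V_o|+b_f\le4\alpha$. Thus $\mathcal V_o^2\le b_f^2+4\alpha T_f$, and
$$\frac{\|\mathcal V\|_F^2}N\le\frac1K\sum_f(b_f^2+4\alpha T_f)\le8\Big(\frac\mu{\underline\sigma^2}+\frac\alpha{K\tau}\Big)E.$$
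Lemma 1 gives $\|\mathcal X^*-c\|_F^2/N\le4\alpha^2\mu p$. The MSE is at most twice the sum of these two bounds, which is (5). ∎

*Proof of Theorem 1.* It remains to compare (5) with $B_1$ and $B_2$.

On $[0,2\alpha]$ we have $\phi_a(x)\ge(1+a)x/(2(a+\alpha))$. By (2), the dual-TV penalty therefore meets the requirements of Proposition 1 with
$$\tau=\frac{\lambda_g}{6\chi}\sqrt{\frac{\tilde r}\ell}.$$

Put $x_1=\mu^2\tilde r\,\Xi_\xi^2/\ell$, $x_2=\tilde r\omega^2$ and $\beta=\delta/(\alpha\underline\sigma^2)$. Discarding nonnegative terms from $B_i$ gives
$$\frac{B_i}{\alpha^2}\gtrsim(1+\beta^2)\frac{\mu^2PL}n+x_i\Big(s^2+\frac{\delta^2PL}{n\tau^2}\Big).$$
For $i=1$ this uses $\lambda_h^2\ge\lambda_g^2\tilde r/\ell$. For $i=2$ it uses $\tau^2=\frac2{81}c_\alpha^2\overline\sigma^2x_2$, which follows from (3).

By Lemma 3 and $K\le P$, we have $x_2\gtrsim\tilde r\bar n^2/(nP)$, and the same holds for $x_1$ under H5. Hence
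$$\frac{B_i}{\alpha^2}\gtrsim q:=(1+\beta^2)u^2+v^2+z^2,\tag{7}$$
where
$$u=\mu\sqrt{\frac{PL}n},\qquad v=s\bar n\sqrt{\frac{\tilde r}{nP}},\qquad z=\frac{\delta\bar n\sqrt{\tilde rL}}{n\tau}.$$
If H5 fails, Lemma 3 gives (7) with $(n_3/M)^2B_1$ in place of $B_1$. So it suffices to prove $\mathrm{MSE}\lesssim\alpha^2(1+\theta)^2q$.

Since $\mathrm{MSE}\le4\alpha^2$ always holds, we may assume $(1+\theta)^2q\le1/200$. Put $\eta=\theta/(1+\alpha\overline\sigma)$. Direct substitution, with $K\bar n\ge N$ and $L\le\bar n^2$, gives
$$\mu p=3\eta uv,\qquad\frac\delta{K\tau}\le\eta z,\qquad\frac{\nu\delta^2L}{nK\tau^2}\le\eta z^2.\tag{8}$$
Our assumption implies $u^2\le1/200$, $\eta z^2\le1/200$ and $\eta z\le1$. The first two inequalities yield (4). Thus, with probability at least $1-1/N$, (5) and (8) give
$$\frac{\mathrm{MSE}}{\alpha^2}\lesssim\mu p+\Big(\mu\beta+\frac\delta{K\tau}\Big)\Big(\alpha\overline\sigma p+\beta\frac{KL}n\Big)\lesssim(1+\beta)(\theta uv+\beta u^2)\lesssim(1+\theta)q .\qquad∎$$

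## Appendix C. Proof of Theorem 2

Write $o=(d,d,d)$. Here $s=1$, and H1 and H4 hold with $\underline\sigma=\overline\sigma=1$ and $\delta=2$. We take equality in (2), that is, $\lambda_h=2C_h\lambda_g\sqrt{\tilde r}$. In both examples $\mu\le100$, and the constants below may depend on $c_\alpha$ and $C_h$.

The columns of $D_k^\dagger$ are centered step vectors, so its entries lie in $[-1,1]$. Bounding spectral norms by Frobenius norms gives
$$\Xi_\xi^2\le3d/n,\qquad\mathbb E\Lambda^2\le3d/n.$$
The threshold for $n$ in (1) is $O(d^2\log^3d)$, which both examples exceed. Consequently, whenever $\lambda_g^2\ge d\log d/n$, condition (1) holds with probability tending to one, and
$$B_1=O\big(\tilde r\lambda_g^2+d^2\log d/n\big).\tag{9}$$
Since $d/5\le\|D_k^\dagger\|\le d$, the choice (3) gives
$$\lambda_g^2\asymp\nu\log d/n,\qquad B_2=O\big((d^2+\nu\tilde r)\log d/n\big).\tag{10}$$

**(a)** Here $\mu=\nu=1$ and $\tilde r=d$. Take $\lambda_g^2=d\log d/n$ for $i=1$, and take (3) for $i=2$. By (9) and (10), $B_i=O(d^{-4}\log d)$. In both cases $N\lambda_g\sqrt d\to\infty$.

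Suppose that $\hat{\mathcal X}_o$ strictly exceeds its three neighbors, and lower it by a small $\epsilon>0$. The tensor stays in $\mathbb B(1)$. Each gradient tensor changes in a single entry, whose modulus falls by $\epsilon$. The sum of its transformed singular values rises by at most $\epsilon\sqrt d$, because every column of the transform has $\ell_1$ norm at most $\sqrt d$. So $R$ falls by at least
$$(\lambda_h-\lambda_g\sqrt d)\,\epsilon\ge\lambda_g\sqrt d\,\epsilon.$$
Meanwhile $\Phi$ rises by at most $\epsilon Z$, where
$$Z=\frac1n\sum_{t:w_t=o}(1+|Y_t|),\qquad\mathbb EZ\le\frac3N.$$
Minimality forces $Z\ge\lambda_g\sqrt d$, and by Markov's inequality this has probability tending to zero.

With probability tending to one, therefore, some neighbor $o'$ has $\hat{\mathcal X}_{o'}\ge\hat{\mathcal X}_o$. Then
$$N\cdot\mathrm{MSE}\ge(1-\hat{\mathcal X}_o)^2+\hat{\mathcal X}_{o'}^2\ge\tfrac12.$$

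**(b)** Let $U'$ be the unitary DFT of order $d-1$, and let $U=\operatorname{diag}(U',1)$. Applying $U$ to a mode-3 gradient padded with a final zero slice gives the same penalty as applying $U'$. We have $\tilde r=1$.

Let $\Pi$ put mass $0.99$ on $o$ and spread the remaining mass uniformly over all indices. Then H2 and H3 hold with $\mu=100$ and $\nu=d^2$. Take (3) for both values of $i$, so that $\lambda_g\asymp d^{-1/8}\sqrt{\log d}$. By (9) and (10), $B_i=O(d^{-1/4}\log d)$.

Let $\bar Y$ be the mean of the observations at $o$. Up to an additive term independent of $\mathcal X$,
$$\Phi(\mathcal X)=\frac{n(\{o\})}{2n}(\mathcal X_o-\bar Y)^2+\frac1{2n}\sum_{t:w_t\ne o}(\mathcal X_{w_t}-Y_t)^2 .$$
In probability, $\bar Y\to1$, $n(\{o\})/n\to0.99$, and this expression tends to $0.01$ at the all-ones tensor. Comparison with that tensor shows that, with probability tending to one, $\hat{\mathcal X}_o\ge1/2$ and $R(\hat{\mathcal X})\le1$. On this event,
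$$\sum_k\|\nabla_k\hat{\mathcal X}\|_{\ell_1}=O(d^{1/8}),\qquad\|\nabla_3\hat{\mathcal X}\|_\infty\le\frac{\sum_j\|(\nabla_3\hat{\mathcal X})_{\mathcal L}^{(j)}\|_*}{\sqrt{d-1}}=O(d^{-3/8}),$$
where the second estimate uses Fourier inversion.

By the first estimate, one of the last $\lceil d^{1/4}\rceil$ frontal slices has total variation $O(d^{-1/8})$. By the second, moving from $o$ to that slice along mode 3 changes $\hat{\mathcal X}$ by $O(d^{-1/8})$. So every entry of that slice is at least $1/2-O(d^{-1/8})$.

By the first estimate again, all but $O(d^{1/8})$ of the $d^2$ mode-3 fibers have variation at most $1/8$. For large $d$, every entry on these fibers is at least $1/4$. Since $\mathcal X^*$ vanishes away from $o$, it follows that $\mathrm{MSE}\ge1/20$ for large $d$. ∎
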